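# Distribution-Free Fast Rate Generalization with Bounded Losses: A General Converse and the Exact Constant for Smooth or Discrete Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Manton, Aickelin and Zhu derived an expected generalization error of order $1/n$ from a central condition and an assumption on mutual information. We ask which conditions this rate requires. We consider bounded losses, arbitrary consistent algorithms, and guarantees that are uniform over all data distributions. We identify a constant $\kappa$ of the learning problem such that no consistent algorithm has worst-case generalization error asymptotically below $\kappa/n$. If $\kappa$ is finite, the central condition holds with parameter $1/\kappa$ at every distribution that has a risk minimizer. The central condition is therefore necessary for the fast rate, although it is not sufficient. Conversely, a randomly weighted, regularized empirical risk minimizer attains $(\kappa+o(1))/n$ when the sample space is countable, or when the loss is uniformly smooth in a bounded finite-dimensional parameter or example. For losses that are Hölder in such an example, it attains $\kappa/n$ up to an explicit factor. In all these cases, without any convexity, the fast rate is achievable if and only if the expected empirical excess risk of empirical risk minimization is uniformly $O(1/n)$.

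## I. Introduction

Information-theoretic bounds control the generalization error by the dependence between the training sample and the learned hypothesis [3], [4], [5]. Wu, Manton, Aickelin and Zhu [1], [2] showed that these bounds can deliver the fast rate $O(1/n)$. Under their $(\eta,c)$-central condition,
$$
\mathbb E[\mathcal E(W,\mathcal S_n)]\le \frac{1-c}{c}\,\mathbb E[\hat{\mathcal R}(W,\mathcal S_n)]+\frac1{c\eta n}\sum_{i=1}^n I(W;Z_i), \tag{1}
$$
where $\mathcal E$ is the generalization error and $\hat{\mathcal R}$ is the empirical excess risk. For empirical risk minimization (ERM) the first term is nonpositive, so the fast rate follows if $I(W;Z_i)=O(1/n)$.

The stated aim of [1] is to identify the conditions that a fast generalization rate needs, but (1) gives only sufficient ones. It leaves open whether some algorithm could reach the fast rate without the central condition, what should replace the assumption on $I(W;Z_i)$, and what the best constant in front of $1/n$ is.

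We study these questions for bounded losses, in the worst case over data distributions. A rule that ignores its data has zero generalization error, so we require consistency, at no particular rate. The deciding quantity turns out to be the empirical excess risk of ERM, the term that is usually dropped from (1). Our contributions are as follows.

- We prove an asymptotic lower bound $\kappa/n$ for every consistent algorithm on every such problem (Theorem 1). The constant $\kappa$ is an exponentially reweighted version of the empirical excess risk of ERM.
- We show that $\kappa<\infty$ forces the central condition, with the sharp parameter $1/\kappa$, wherever a risk minimizer exists (Theorem 2). The central condition does not imply $\kappa<\infty$ (Example 2).
- We construct a consistent algorithm that attains the constant $\kappa$ exactly for countable sample spaces and for smooth losses, and up to an explicit factor for Hölder losses (Theorems 3 and 4). For these problems we obtain a necessary and sufficient condition for the fast rate. ERM itself can miss the constant by an arbitrarily large factor (Example 3).

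## II. Problem formulation

Let $\ell:\mathcal W\times\mathcal Z\to[0,b]$ be jointly measurable. To make infima measurable, we assume that there is a countable $\mathcal W_0\subseteq\mathcal W$ such that every $\ell(w,\cdot)$ is a pointwise limit of a sequence of losses from $\mathcal W_0$. For a finite measure $\xi$ on $\mathcal Z$ with mass $|\xi|$, write
$$
L_\xi(w)=\int\ell(w,z)\,\xi(dz),\qquad \Phi(\xi)=\inf_{w}L_\xi(w).
$$
The function $\Phi$ is nonnegative, concave, positively homogeneous and $b$-Lipschitz in the total variation norm.

An algorithm $\mathcal A$ maps an i.i.d. sample $\mathcal S_n=(Z_1,\dots,Z_n)$ from $\mu$ to a possibly randomized $W\in\mathcal W$, for each $n$. Its expected generalization error and excess risk are
$$
\mathrm{gen}_n(\mathcal A,\mu)=\mathbb E\Big[L_\mu(W)-\frac1n\sum_{i=1}^n\ell(W,Z_i)\Big],\qquad
\mathrm{exc}_n(\mathcal A,\mu)=\mathbb E L_\mu(W)-\Phi(\mu).
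$$
It is *consistent* if $\mathrm{exc}_n(\mathcal A,\mu)\to0$ for every $\mu$. We define
$$
\gamma(\mathcal A)=\limsup_{n\to\infty}\,n\sup_\mu|\mathrm{gen}_n(\mathcal A,\mu)|,\qquad
\gamma^*=\inf_{\mathcal A\text{ consistent}}\gamma(\mathcal A),
$$
with $\inf\emptyset=\infty$. The fast rate is *achievable* if $\gamma^*<\infty$.

When $\mu$ has a risk minimizer $w^*$, put $r(w,z)=\ell(w,z)-\ell(w^*,z)$ and $\hat{\mathcal R}(w,\mathcal S_n)=\frac1n\sum_i r(w,Z_i)$. The *$\eta$-central condition* [6] requires $\mathbb E_\mu e^{-\eta r(w,Z)}\le1$ for all $w$. The *$(\eta,c)$-central condition* [1] requires
$$
\log\mathbb E_{P_W\otimes\mu}\,e^{-\eta r(W,Z)}\le-c\eta\,\mathbb E_{P_W\otimes\mu}\,r(W,Z).
$$

Throughout, $X_1,X_2,\dots$ are independent exponential variables of mean one, and $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$.

## III. Main Results

We first introduce two constants that depend only on the learning problem.

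**Definition 1 (Optimism constants).** For $Z_1,Z_2,\dots$ i.i.d. from $\mu$, let
$$
B_m(\mu)=m\Phi(\mu)-\mathbb E\inf_w\sum_{i=1}^mX_i\,\ell(w,Z_i),\qquad \kappa=\sup_{m,\mu}B_m(\mu).
$$
Let $\kappa_0$ be defined in the same way with every $X_i$ replaced by $1$, and put $\bar\kappa=\min\{\kappa,2\kappa_0\}$.

Jensen's inequality gives $0\le\kappa_0\le\kappa$. When minimizers exist,
$$
\kappa=\sup_{m,\mu}\mathbb E\sup_w\Big[-\sum_{i=1}^mX_i\,r(w,Z_i)\Big],\qquad
\kappa_0=\sup_{m,\mu}\,m\,\big|\mathbb E\,\hat{\mathcal R}(W_{\sf ERM},\mathcal S_m)\big|.
$$

Our starting point is that all consistent algorithms overfit by the same amount on average over suitable data distributions.

**Lemma 1.** Fix $z_1,\dots,z_m$. Let $\phi(x)=\inf_w\sum_jx_j\ell(w,z_j)$ and $\nu=\sum_jX_j\delta_{z_j}/\sum_jX_j$. Every consistent algorithm satisfies
$$
\lim_{n\to\infty}n\,\mathbb E_\nu\,\mathrm{gen}_n(\mathcal A,\nu)=(m-1)\,\mathbb E\phi(X)-\sum_{j=1}^m\mathbb E\phi(X^{(j)}),
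$$
where $X^{(j)}$ is $X=(X_1,\dots,X_m)$ with its $j$th coordinate set to zero.

**Theorem 1 (Converse).** For every problem of Section II and every consistent algorithm,
$$
\liminf_{n\to\infty}\,n\sup_\mu\mathrm{gen}_n(\mathcal A,\mu)\ge\kappa.
$$

**Example 1 (Mean estimation).** Consider a bounded version of the running example of [1]. Let $\mathcal W=\mathcal Z$ be the unit ball of a separable Hilbert space, and let $\ell(w,z)=\|w-z\|^2$. If $\mu$ has total variance $\sigma^2$, then $B_m(\mu)=2\sigma^2m/(m+1)$, so $\kappa=2$. The sample mean has generalization error $2\sigma^2/n$. Hence $\gamma^*=2$ in every dimension.

### A. Necessity of the central condition

**Theorem 2.** Suppose that $\kappa<\infty$, as is the case whenever the fast rate is achievable. At every $\mu$ that has a risk minimizer, the $\eta$-central condition holds for all $0<\eta\le1/\kappa$. At such $\mu$, every algorithm also satisfies the $(\eta,c)$-central condition for $0<\eta<1/\kappa$ and
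$$
c=\frac{1-\eta\kappa}{1+\eta b}.
$$

Corollary 1 below shows that the value $1/\kappa$ cannot be improved. The next example shows that the implication cannot be reversed.

**Example 2 (Regression).** Let $z=(x,y)$ with $|y|\le1$, and let $\ell(w,z)=(w(x)-y)^2$. Let $\mathcal W$ be a convex symmetric class of functions into $[-1,1]$ whose linear span has dimension $d\le\infty$. The loss is $\frac18$-exp-concave, so the $\frac18$-central condition holds [6]. However, $\kappa\ge2d$. The fast rate is therefore unachievable for every infinite-dimensional class of this kind, however small its metric entropy.

**Remark 1.** Uniformity in $\mu$ is essential to these converses. With two hypotheses, choose the second only when its empirical risk is smaller by $n^{-1/4}$. By Hoeffding's inequality, this rule is consistent and has generalization error $o(1/n)$ at each fixed $\mu$. This includes ties at which the central condition fails.

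### B. Attaining the lower bound

The optimal algorithm uses a regularizer that is itself a mixture of losses.

**Definition 2 (Cover).** A finite measure $\rho$ *$\epsilon$-covers* a measure $\mu$ if some finite measure $\zeta$ satisfies
$$
\sup_w|L_\rho(w)-L_{\mu+\zeta}(w)|\le\epsilon.
$$
The problem has *cover exponent* $D\ge0$ if, as $\epsilon\to0$, some measure of mass at most $\epsilon^{-D-o(1)}$ $\epsilon$-covers all probability measures.

For instance, $\rho$ $0$-covers every $\mu\le\rho$. Adding the same measure to $\rho$ and $\zeta$ shows that we may assume $|\rho|\ge1$.

**Lemma 2.**

1. If $\mathcal Z\subset\mathbb R^d$ is bounded and $\ell$ is $s$-Hölder in $z$ uniformly in $w$, then $D=d/s$ is a cover exponent.
2. Suppose that one of $w,z$ ranges over a subset of a cube in $\mathbb R^d$. Suppose also that $\ell$ has a measurable extension that is $C^\infty$ in this variable on the cube, with each derivative bounded uniformly in both variables. Then $D=0$ is a cover exponent.

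The second case covers logistic regression and neural networks with smooth activations and losses, when parameters and data are bounded.

**The algorithm.** Fix $p>1$, $\Lambda>0$, a measure $\rho$ with $|\rho|\ge1$, and a measurable set $F\subseteq\mathcal Z$. For $n\ge2p$, put
$$
a=\frac n{2p},\qquad T=\lceil a|\rho|\rceil,\qquad M_j=a\,e^{-H_j/p}\quad(0\le j\le T).
$$

1. Draw $\lambda$ with $\log\lambda$ uniform on $[-\Lambda,0]$. Draw $K$ from the Poisson law of mean $\lambda\sum_{j=1}^TM_j/j$. If $K>n$, return a fixed hypothesis.
2. For $i\le K$, independently draw $J_i\in\{1,\dots,T\}$ with $\mathbb P(J_i=j)\propto M_j/j$, and set $V_i=J_iX_i$.
3. Return the first $w\in\mathcal W_0$ that minimizes, to within $n^{-3}$,
$$
\sum_{i\le K,\ Z_i\in F}V_i\,\ell(w,Z_i)+aL_\rho(w).
$$

This is regularized ERM with heavy-tailed random weights. It does not need to know $\kappa$.

**Theorem 3 (Fast rate bound).** Suppose that $\bar\kappa<\infty$ and that $\rho$ $\epsilon$-covers the restriction $\mu_F$ of $\mu$ to $F$. Put $\kappa'=\bar\kappa+n\epsilon+n^{-3}$ and $\Delta_n=2\sqrt{b/n}+bne^{-n/6}$. The algorithm satisfies
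$$
n\,|\mathrm{gen}_n(\mathcal A,\mu)|\le p\kappa'+\frac b\Lambda+\Delta_n, \tag{2}
$$
$$
\mathrm{exc}_n(\mathcal A,\mu)\le e^{\Lambda+1}(6\kappa'+b)\Big(\frac{|\rho|}{a^{p-1}}\Big)^{1/p}+b\,\mu(F^c)+\Delta_n. \tag{3}
$$

The mass of the cover affects only the excess risk. This is why the constant in (2) can match the converse, which gives our main result.

**Theorem 4 (Characterization of the fast rate).**

1. If $\mathcal Z$ is countable or the problem has cover exponent $0$, then
$$
\gamma^*=\kappa\qquad\text{and}\qquad\kappa_0\le\kappa\le2\kappa_0.
$$
When $\kappa<\infty$, some consistent algorithm has $\gamma(\mathcal A)=\kappa$.
2. If the problem has cover exponent $D<\infty$, then $\kappa\le\gamma^*\le(1+D)\bar\kappa$. When $\bar\kappa<\infty$, each $p>1+D$ gives an algorithm with
$$
\gamma(\mathcal A)\le p\bar\kappa,\qquad \sup_\mu\mathrm{exc}_n(\mathcal A,\mu)\le n^{-1+(1+D)/p+o(1)}.
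$$

In both cases, the fast rate is achievable if and only if $\kappa_0<\infty$.

On a finite sample space, this condition reduces to the central condition.

**Corollary 1.** Let $|\mathcal Z|=k\ge2$, and suppose that risk minimizers exist. Let $\eta^*$ be the supremum of those $\eta\ge0$ for which the $\eta$-central condition holds at every $\mu$. Then
$$
\frac1{\eta^*}\le\gamma^*\le\frac{k-1}{\eta^*}.
$$
In particular, $\gamma^*=\kappa=1/\eta^*$ when $k=2$.

**Example 3 (ERM is not optimal).** Take the logistic loss $\ell(w,z)=\log(1+e^{-wz})$ with $z\in\{-1,0,1\}$ and $|w|\le R$. Then $\gamma^*\le2$ for every $R$, whereas every ERM has $\gamma\ge2e^{-2}(R-2\log2)$.

**Remark 2 (Scope).** Theorems 1 and 2 apply to every problem of Section II. Outside the cases of Theorem 4, Theorem 3 still gives any constant above $\kappa$ uniformly over the distributions dominated by a given $\rho$. We do not prove uniformity over all distributions there. Also, Theorem 4 concerns the generalization error. Our excess risk bound slows down as the constant approaches $\kappa$, and we do not claim that $\kappa<\infty$ gives excess risk $O(1/n)$.

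### C. Connection to other works

The central condition and its relatives are well established as sufficient conditions for fast rates [1], [2], [6], [7]. The statistical converses we know of concern the excess risk, mainly of ERM or of problems with several risk minimizers [6], [9], [10]. In prediction with expert advice, Vovk [11] showed that mixability is necessary for constant regret. Theorem 2 derives the central condition from the generalization error of an arbitrary consistent algorithm.

Van Erven, Reid and Williamson [8] identified mixability with an eigenvalue bound on the curvature of $\Phi$, and our proof of Theorem 2 uses this viewpoint. In that proof $\kappa$ bounds the *trace* of the curvature, whereas the central condition bounds its largest eigenvalue. This explains Example 2. In regular parametric models the trace is the penalty in Takeuchi's criterion [15], [16]. Theorem 4 can thus be read as a minimax form of that penalty, without identifiability or nondegeneracy assumptions.

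Shalev-Shwartz et al. [12] proved that learnability forces the minimal empirical risk to converge to the optimal risk, with a polynomial loss in rate. Koren et al. [14] bounded the same gap for convex Lipschitz losses. For the square loss, Liang, Rakhlin and Sridharan [13] bounded the minimax excess risk from below by a difference of offset Rademacher complexities, which resemble the quantity defining $\kappa_0$. These results do not determine when the generalization error can be $O(1/n)$.

Several of our tools are classical. The posterior-mean identity behind Lemma 1 is the device used in fingerprinting with beta priors [17]. The telescoping sum in Theorem 1 parallels one for Bernstein–Durrmeyer operators [18]. Exponential weights come from the Bayesian and weighted likelihood bootstraps [19], [20]. The operator $\Gamma_s$ below is the transition kernel of Feller's branching diffusion, and Lemma 2 uses a barycentric spanner [24].

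## Appendix

### A. Proof of Lemma 1

The vector $\omega=X/\sum_jX_j$ is uniform on the simplex and independent of $\sum_jX_j$. Generate the sample by drawing $n$ indices from $\omega$, and let $N_j$ count the occurrences of $j$. Given the indices, $W$ is independent of $\omega$, and $\omega_j$ has mean $(N_j+1)/(n+m)$. Hence
$$
(n+m)\,\mathbb EL_\nu(W)=\mathbb E\sum_j(N_j+1)\,\ell(W,z_j),
$$
which rearranges to
$$
n\,\mathbb E\,\mathrm{gen}_n(\mathcal A,\nu)=\sum_j\mathbb E\,\ell(W,z_j)-m\,\mathbb EL_\nu(W). \tag{4}
$$

The function $\phi$ is concave and homogeneous, so it is almost surely differentiable at $\omega$. For every real $t$,
$$
L_\nu(W)+t\,\ell(W,z_j)\ge\phi(\omega+te_j).
$$
Condition on $\omega$. Consistency gives $\mathbb E[L_\nu(W)\mid\omega]\to\phi(\omega)$. Letting $n\to\infty$ and then $t\to0$ from both sides gives
$$
\mathbb E[\ell(W,z_j)\mid\omega]\to\partial_j\phi(\omega)=\partial_j\phi(X).
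$$
By bounded convergence, (4) tends to $\sum_j\mathbb E\,\partial_j\phi(X)-\mathbb E\phi(X)$. Integration by parts against the exponential density gives $\mathbb E\,\partial_j\phi(X)=\mathbb E\phi(X)-\mathbb E\phi(X^{(j)})$. ∎

### B. Proof of Theorem 1

Let $g$ be the lower limit in the theorem. Point masses show that $g\ge0$, and we may assume $g<\infty$. Fix $\mu$ and put
$$
u_m=\frac1m\,\mathbb E\,\Phi\Big(\sum_{i\le m}X_i\delta_{Z_i}\Big),\qquad v_k=\frac1k\,\mathbb E\,\Phi\Big(\sum_{i\le k}\delta_{Z_i}\Big).
$$
The right side of Lemma 1 is at most $g$ for all $z_1,\dots,z_m$. Averaging these points over $\mu^m$ gives
$$
m(m-1)(u_m-u_{m-1})\le g\qquad(m\ge2). \tag{5}
$$
We claim that $\liminf_mu_m\ge\Phi(\mu)$. Summing (5) over all indices above $m$ then gives $\Phi(\mu)-u_m\le g/m$. This is $B_m(\mu)\le g$, as required.

To prove the claim, let $\nu=\sum_{i\ge1}\theta_i\delta_{Z_i}$ be a Dirichlet process with parameter $\alpha\mu$. The weights are independent of the atoms, which are i.i.d. from $\mu$ [21]. Given $n$ draws $Y_1,\dots,Y_n$ from $\nu$, the next draw has law $(\alpha\mu+\sum_i\delta_{Y_i})/(\alpha+n)$ [22]. As in (4),
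$$
n\,\mathbb E\,\mathrm{gen}_n(\mathcal A,\nu)=\alpha\,\mathbb E[L_\mu(W)-L_\nu(W)]\ge\alpha\big(\Phi(\mu)-\mathbb E\Phi(\nu)-\mathbb E\,\mathrm{exc}_n(\mathcal A,\nu)\big).
$$
Consistency and bounded convergence give $\mathbb E\Phi(\nu)\ge\Phi(\mu)-g/\alpha$.

Averaging over permutations of the first $k$ atoms and using concavity gives $\mathbb E\Phi(\sum_{i\le k}\theta_i\delta_{Z_i})\le v_k$. Letting $k\to\infty$ and then $\alpha\to\infty$, we obtain $\sup_kv_k\ge\Phi(\mu)$.

Finally, $u_m=\mathbb E\Phi(\sum_{i\le m}\omega_i\delta_{Z_i})$ with $\omega$ uniform on the simplex. Draw $k$ indices from $\omega$. Since $\mathbb E\sum_i\omega_i^2=2/(m+1)$, they are distinct with probability at least $1-k^2/m$, and in that case they select an i.i.d. sample from $\mu$. Concavity and nonnegativity of $\Phi$ give $u_m\ge(1-k^2/m)v_k$, which proves the claim. ∎

### C. A resampling inequality

For a finite measure $\xi$ and $s>0$, define the random measure
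$$
\Gamma_s\xi=\sum_{i\le N}sX_i\delta_{Z_i},
$$
where $N$ is Poisson with mean $|\xi|/s$ and the $Z_i$ are i.i.d. from $\xi/|\xi|$. Then $\mathbb E\,\Gamma_s\xi=\xi$. With independent randomness in each application, the following identities hold in law:
$$
\Gamma_s(\xi+\zeta)=\Gamma_s\xi+\Gamma_s\zeta,\qquad\Gamma_s\xi=s\,\Gamma_1(\xi/s),\qquad\Gamma_1\Gamma_s\xi=\Gamma_{s+1}\xi. \tag{6}
$$
The first two follow from the definition. For the third, $\Gamma_1$ replaces an atom of weight $sX$ by a geometric number of unit exponential weights. This number is positive with probability $s/(s+1)$, and the total weight is then exponential with mean $s+1$.

**Lemma 3.** For all finite measures $\xi,\zeta$ and all $s>0$,
$$
\Phi(\xi+\zeta)\le\mathbb E\,\Phi(\Gamma_s\xi+\zeta)+s\bar\kappa.
$$

*Proof.* Replacing $\zeta$ by $\Gamma_s\zeta$ can only decrease the expectation, by Jensen's inequality. By (6) and homogeneity, it therefore suffices to treat $\zeta=0$, $s=1$ and $\xi\ne0$. Conditioning on $N$ gives
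$$
\Phi(\xi)-\mathbb E\Phi(\Gamma_1\xi)=\mathbb EB_N(\xi/|\xi|)\le\kappa.
$$

For the bound $2\kappa_0$, let $P_h\xi$ be $h$ times a Poisson process of intensity $\xi/h$. The same conditioning gives $\Phi(\xi)-\mathbb E\Phi(P_h\xi)\le h\kappa_0$. Take $h=2/k$ and iterate to get
$$
\Phi(\xi)-\mathbb E\Phi(P_h^{k+1}\xi)\le2(1+1/k)\kappa_0.
$$
In $P_h^{k+1}\xi$, each initial Poisson point carries an independent weight $hG_k$. Here $G_k$ is the size of generation $k$ of a branching process with Poisson(1) offspring.

By the theorems of Kolmogorov and Yaglom [23], $\mathbb P(G_k>0)/h\to1$, and the law of $hG_k$ given $G_k>0$ tends to the unit exponential law. Its mean also tends to one, so the convergence holds in the Wasserstein-1 distance. Thus $P_h^{k+1}\xi$ and $\Gamma_1\xi$ can be coupled with expected total variation distance tending to zero. Since $\Phi$ is Lipschitz, the bound follows. ∎

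### D. Proof of Theorem 2

Let $1/\eta\ge\kappa$. Fix probability measures $\nu_1,\dots,\nu_k$, and let $\phi(x)=\inf_w\sum_jx_jL_{\nu_j}(w)$. This function is concave and Lipschitz on $\mathbb R^k$.

For $x\in(0,\infty)^k$, let $Y_j=|\Gamma_s(x_j\nu_j)|$ be independent. Then $Y_j$ has mean $x_j$, variance $2sx_j$ and fourth central moment $O(s^2)$ as $s\to0$. Given $Y_j$, the measure $\Gamma_s(x_j\nu_j)$ has mean $Y_j\nu_j$. Lemma 3 and Jensen's inequality therefore give
$$
\mathbb E\phi(Y+u)\ge\phi(x+u)-s/\eta\qquad\text{for all }u\in[0,\infty)^k.
$$
Average $u$ against a smooth density supported in $[0,t]^k$. The resulting function $\phi_t$ is concave and has bounded third derivatives. Taylor expansion as $s\to0$ yields
$$
-\sum_jx_j\,\partial_{jj}\phi_t(x)\le1/\eta.
$$
The matrix $(-\sqrt{x_ix_j}\,\partial_{ij}\phi_t(x))_{ij}$ is positive semidefinite with trace at most $1/\eta$, so its eigenvalues are at most $1/\eta$. Hence $\phi_t(x)+\eta^{-1}\sum_jx_j\log x_j$ is convex on $(0,\infty)^k$. Letting $t\to0$ gives the same conclusion for $\phi$.

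Now take a finite partition of $\mathcal Z$ into cells of probabilities $x_j>0$ under $\mu$, and let the $\nu_j$ be the conditional laws. The function
$$
G(y)=\phi(y)-\sum_jy_jL_{\nu_j}(w^*)+\frac1\eta\sum_j\Big(y_j\log\frac{y_j}{x_j}-y_j+x_j\Big)
$$
is convex and vanishes at $x$. Its first two terms have a nonpositive sum, so $G(y)\le O(\|y-x\|^2)$ near $x$. For small $t>0$, convexity gives $0\le tG(y)+G(x-t(y-x))$. Dividing by $t$ and letting $t\to0$ shows that $G\ge0$.

Consequently, for every $w$ and every positive simple function $f$,
$$
\mathbb E_\mu\big[\eta f\,r(w,Z)+f\log f-f+1\big]\ge0.
$$
Letting $f$ tend uniformly to $e^{-\eta r(w,\cdot)}$ gives $\mathbb E_\mu e^{-\eta r(w,Z)}\le1$.

The last assertion follows from [7, Lemma 13], also stated as [1, Corollary 2]. For bounded $U\le b$ with $\mathbb Ee^{-\bar\eta U}\le1$, and for $0<\eta<\bar\eta$, it gives
$$
\log\mathbb Ee^{-\eta U}\le-\frac{1-\eta/\bar\eta}{1+\eta b}\,\eta\,\mathbb EU.
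$$
Apply it to $U=r(W,Z)$ under $P_W\otimes\mu$, and let $\bar\eta\uparrow1/\kappa$. ∎

### E. Proof of Lemma 2

For part 1, choose $O(\epsilon^{-d/s})$ points $z_j$ and a measurable map $q$ onto them such that $\sup_w|\ell(w,z)-\ell(w,q(z))|\le\epsilon$ for all $z$. Take $\rho=\sum_j\delta_{z_j}$ and $\zeta=\rho-\mu\circ q^{-1}\ge0$.

For part 2, suppose first that $|\ell(w,z)-\langle f(w),h(z)\rangle|\le t$ for some bounded measurable $h:\mathcal Z\to\mathbb R^k$. We may assume that the range of $h$ spans $\mathbb R^k$. Choose $z_1,\dots,z_k$ so that $|\det(h(z_1),\dots,h(z_k))|$ is at least half its supremum. By Cramer's rule, $h(z)=\sum_j\beta_j(z)h(z_j)$ with $|\beta_j|\le2$. Put
$$
\rho=2\sum_j\delta_{z_j},\qquad\zeta=\sum_j(2-\mathbb E_\mu\beta_j)\,\delta_{z_j}.
$$
The signed measure $\rho-\mu-\zeta$ annihilates $h$ and has total variation norm at most $2k+1$. Thus $\rho$ has mass $2k$ and $(2k+1)t$-covers every $\mu$.

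Piecewise Taylor expansion of degree $s-1$ in the smooth variable, on a grid of mesh $u$, gives $k=O(u^{-d})$ and $t=O(u^s)$. We obtain $\epsilon$-covers of mass $O(\epsilon^{-d/(s-d)})$ for every integer $s>d$. Hence $D=0$ is a cover exponent. ∎

### F. Proof of Theorem 3

The weights are chosen so that one step of resampling can be realized by adding the same amount to the weight of every retained example and then adding fresh points. Lemma 3 then bounds the generalization error.

**Step 1: removing the cutoff.** Since $M_{j-1}=M_je^{1/(pj)}$, we have $M_j/j\le p(M_{j-1}-M_j)$. Hence $\bar K:=\mathbb E[K\mid\lambda]\le pa=n/2$. Markov's inequality for $2^K$ gives
$$
\mathbb P(K\ge n\mid\lambda)\le e^{-n/6},\qquad\mathbb E[K\mathbf 1_{K>n}]\le ne^{-n/6}.
$$
From now on, $W$ is the output of the algorithm with an infinite supply of examples and no cutoff. Unused examples contribute nothing to the expected generalization error, so
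$$
\Big|n\,\mathrm{gen}_n(\mathcal A,\mu)-\mathbb E\sum_{i\le K}\big(L_\mu(W)-\ell(W,Z_i)\big)\Big|\le bne^{-n/6}. \tag{7}
$$
The excess risk changes by at most $be^{-n/6}$. In Steps 2 to 4, expectations are conditional on $\lambda$ unless we average over it explicitly.

**Step 2: a coupling inequality.** The retained triples $(J_i,V_i,Z_i)$ form a Poisson process of intensity
$$
\lambda M_j\,j^{-2}e^{-v/j}\,dv\,\mu_F(dz),\qquad1\le j\le T.
$$
We call $j$ the layer. The measure $\xi=\sum_iV_i\delta_{Z_i}$, summed over the retained points, has the law of $\sum_{j=1}^T\Gamma_j(\lambda M_j\mu_F)$. By (6) and $M_0=a$, the measure $\Gamma_1(\xi+\lambda a\mu_F)$ is generated in the same way by the intensity
$$
\lambda M_{j-1}\,j^{-2}e^{-v/j}\,dv\,\mu_F(dz),\qquad1\le j\le T+1. \tag{8}
$$

Let $\zeta$ be as in Definition 2, and put $\zeta'=(1-\lambda)a\mu_F+a\zeta$. The output $W$ is a function of $\xi$. It minimizes $L_{\xi+\lambda a\mu_F+\zeta'}$ to within $n^{-3}+2a\epsilon$. Let $\xi'$ have the law generated by (8), under any coupling with $\xi$. Lemma 3 gives
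$$
\mathbb EL_{\xi+\lambda a\mu_F+\zeta'}(W)\le\mathbb E\Phi(\xi'+\zeta')+\kappa'\le\mathbb EL_{\xi'+\zeta'}(W)+\kappa'. \tag{9}
$$

Suppose that we change the layer and weight of each retained point independently, so that $\xi$ becomes $\xi+\beta$. The changed points again form a Poisson process. If its intensity is at most (8), we can add an independent Poisson process to make up the difference. This gives a coupling $\xi'=\xi+\beta+\chi$ in which $\chi$ is independent of $W$.

Since $\mathbb E\xi'=\mathbb E\xi+\lambda a\mu_F$, we have $\mathbb E\chi=\lambda a\mu_F-\mathbb E\beta$. Substituting into (9) yields
$$
\mathbb E\big[L_{\mathbb E\beta}(W)-L_\beta(W)\big]\le\kappa'. \tag{10}
$$

**Step 3: the generalization error.** Add $1/p$ to every retained weight. Since $M_je^{1/(pj)}=M_{j-1}$, the new intensity is (8) restricted to $v>1/p$ and $j\le T$. Thus (10) applies with $\beta=p^{-1}\sum_i\delta_{Z_i}$, summed over the retained points, and $\mathbb E\beta=\bar K\mu_F/p$.

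The discarded points form a Poisson process of intensity $\bar K(\mu-\mu_F)$ that is independent of $W$. Their expected total loss is therefore $\bar K\,\mathbb EL_{\mu-\mu_F}(W)$. Combining the two parts,
$$
Q(\lambda):=\bar K\,\mathbb EL_\mu(W)-\mathbb E\sum_{i\le K}\ell(W,Z_i)\le p\kappa'. \tag{11}
$$

For a lower bound, let $W^+$ be the output after one more independent weighted example $(V,Z)$ is supplied. Poisson size biasing gives
$$
Q(\lambda)=\bar K\,\mathbb E[\ell(W,Z)-\ell(W^+,Z)].
$$
If $Z\notin F$, then $W^+=W$. Otherwise, adding the two near-optimality inequalities gives
$$
\ell(W^+,Z)-\ell(W,Z)\le\min\{b,\,2n^{-3}/V\}\le\sqrt{2bn^{-3}/V}.
$$
Since $\mathbb EV^{-1/2}\le\sqrt\pi$ and $\bar K\le n/2$, we obtain $Q(\lambda)\ge-2\sqrt{b/n}$.

It remains to replace $\bar K$ by $K$. Let $\psi(\lambda)=\mathbb E[L_\mu(W)\mid\lambda]\in[0,b]$. Given $K$, the law of $W$ does not depend on $\lambda$. Differentiating the Poisson probabilities therefore gives $\lambda\psi'(\lambda)=\mathbb E[(K-\bar K)L_\mu(W)]$. Hence
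$$
\mathbb E\sum_{i\le K}\big(L_\mu(W)-\ell(W,Z_i)\big)=Q(\lambda)+\lambda\psi'(\lambda).
$$
The average of the last term over $\lambda$ is $(\psi(1)-\psi(e^{-\Lambda}))/\Lambda$, which is at most $b/\Lambda$ in absolute value. Together with (7) and the two bounds on $Q$, this proves (2).

**Step 4: the excess risk.** We apply (10) with a different change. Move each point of layer $j$ to layer $j+1$ with probability $j/(T+1)$, multiplying its weight by $(j+1)/j$ when it moves. Weights in layer $j$ remain exponential with mean $j$. The expected number of points in that layer is at most $\lambda|\mu_F|$ times
$$
\Big(1-\frac j{T+1}\Big)\frac{M_j}j+\frac{M_{j-1}}{T+1}\le\frac{M_{j-1}}j,
$$
where the first term is zero for $j=T+1$. The new intensity is therefore at most (8).

Given the original points, $\beta$ has mean $\xi/(T+1)$. With $M=\sum_{j=1}^TM_j$, inequality (10) becomes
$$
\lambda M\,\mathbb EL_{\mu_F}(W)\le\mathbb EL_\xi(W)+(T+1)\kappa'.
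$$
Comparing $W$ with a fixed hypothesis in the objective of the algorithm gives
$$
\mathbb EL_\xi(W)\le\lambda M\Phi(\mu)+ab|\rho|+n^{-3}.
$$
Since $H_j\le1+\log j$, we have $M\ge aT^{1-1/p}/e$. It follows that
$$
\mathbb EL_{\mu_F}(W)-\Phi(\mu)\le e^{\Lambda+1}\Big(\frac{3\kappa'T^{1/p}}a+\frac{b|\rho|}{T^{1-1/p}}\Big).
$$
Now use $a|\rho|\le T\le2a|\rho|$ and $L_\mu\le L_{\mu_F}+b\mu(F^c)$, and average over $\lambda$. With Step 1, this proves (3). ∎

### G. Proof of Theorem 4

Theorem 1 gives $\gamma^*\ge\kappa\ge\kappa_0$. If $\bar\kappa=\infty$, all these quantities are infinite. Assume that $\bar\kappa<\infty$, and take $\Lambda=\sqrt{\log n}$.

For cover exponent $D$, take $F=\mathcal Z$ and $\epsilon=1/(n\log n)$, so that $|\rho|\le n^{D+o(1)}$ and $\kappa'\to\bar\kappa$. For fixed $p>1+D$, inequalities (2) and (3) give the two bounds in part 2. Letting $p\downarrow1+D$ gives $\gamma^*\le(1+D)\bar\kappa$. Both bounds are uniform in $\mu$. When $D=0$, letting $p$ decrease to $1$ slowly enough with $n$ therefore gives a single consistent algorithm with $\gamma(\mathcal A)\le\bar\kappa$.

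For countable $\mathcal Z$, let $F$ consist of its first $\lceil\log n\rceil$ points, or all of them if there are fewer. Let $\rho$ be the counting measure on $F$, so that $\mu_F\le\rho$ for every $\mu$ and $\epsilon=0$. Take $p=1+(\log n)^{-1/4}$. Then (2) gives $\gamma(\mathcal A)\le\bar\kappa$. The first term of (3) is $\exp(-(1+o(1))(\log n)^{3/4})$, and $\mu(F^c)\to0$ for each $\mu$. Hence the algorithm is consistent.

In both cases of part 1, we have shown $\kappa\le\gamma^*\le\gamma(\mathcal A)\le\min\{\kappa,2\kappa_0\}$. ∎

### H. Proof of Corollary 1

Theorem 4 gives $\gamma^*=\kappa$, and Theorem 2 gives $\kappa\ge1/\eta^*$.

For the upper bound, let $0<\eta<\eta^*$ and $\nu=\sum_{i\le m}X_i\delta_{Z_i}/\sum_{i\le m}X_i$. The Donsker–Varadhan inequality and the central condition give $-\eta\,\mathbb E_\nu r(w,Z)\le\mathrm{KL}(\nu\|\mu)$ for all $w$. Hence
$$
B_m(\mu)\le\frac m\eta\,\mathbb E\,\mathrm{KL}(\nu\|\mu).
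$$

Fix $z$ with $t=\mu(z)>0$, and put $q=1-t$. If $z$ occurs $N$ times in the sample, then $\nu(z)$ has the Beta$(N,m-N)$ law, and $\nu(z)\log\nu(z)$ has conditional mean $\frac Nm(H_N-H_m)$. By size biasing, its mean is $t\,(\mathbb EH_{N'+1}-H_m)$, where $N'$ is Binomial$(m-1,t)$. We have
$$
\mathbb E\frac1{N'+1}=\frac{1-q^m}{mt},\qquad\mathbb EH_{N'}=\sum_{j=1}^{m-1}\frac{1-q^j}j,
$$
where the second identity follows from the first by induction on $m$. Since $-\log t=\sum_{j\ge1}q^j/j$,
$$
\mathbb E\Big[\nu(z)\log\frac{\nu(z)}t\Big]=t\sum_{j\ge m}\frac{q^j}j+\frac{1-q^m-t}m\le\frac{1-t}m.
$$
Summing over the support of $\mu$ gives $B_m(\mu)\le(k-1)/\eta$. ∎

### I. Calculation details

*Example 1.* Let $\omega=X/\sum_iX_i$. Then
$$
B_m(\mu)=m\,\mathbb E\Big\|\sum_i\omega_iZ_i-\mathbb EZ\Big\|^2=m\sigma^2\,\mathbb E\sum_i\omega_i^2=\frac{2m\sigma^2}{m+1}.
$$

*Example 2.* For finite $k\le d$, choose $x_1,\dots,x_k$ on which the restrictions of $\mathcal W$ span $\mathbb R^k$. By convexity and symmetry, these restrictions contain a neighborhood of the origin. Let $x$ be uniform on these points and let $y$ be an independent fair sign, so that $w^*=0$.

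Let $S_j$ and $U_j$ be the sums of $X_iY_i$ and of $X_i$ over the examples at $x_j$. Then
$$
B_m(\mu)=\mathbb E\sup_w\sum_j\big(2S_jw(x_j)-U_jw(x_j)^2\big).
$$
The supremum is nonnegative. With probability tending to one it equals $\sum_jS_j^2/U_j$, which converges in law to $2\chi_k^2$. Fatou's lemma gives $\kappa\ge2k$.

*Example 3.* The function $e^{-\ell(w,z)}$ is affine in $1/(1+e^{-w})$, which ranges over an interval. Hence the $1$-central condition holds, and Corollary 1 gives $\gamma^*\le2$.

Now let $\mu(1)=\mu(-1)=1/n$. For any ERM,
$$
n\,\mathrm{gen}_n=\mathbb E\big[\ell(W,1)+\ell(W,-1)-2\log2\big]+\mathbb E\sum_{i\le n}\big(\log2-\ell(W,Z_i)\big).
$$
The first bracket is nonnegative by convexity. The last sum is nonnegative by comparison with $w=0$. With probability tending to $2e^{-2}$, exactly one example is nonzero. In that case $|W|=R$, and the first bracket is at least $R-2\log2$.
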